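# THE COST OF FINDING NEURON MASKS: LOWER BOUNDS AND ALGORITHMS FOR ONE-HIDDEN-LAYER POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Options can be extracted from a ReLU policy by making each of its $d$ hidden neurons inactive, linear, or unchanged. Dec-Options enumerates the $3^d$ resulting masks, while DIDEC searches for one by gradient descent. We ask how much any search can save in the worst case, for policies with one hidden layer. Under the CNF-SAT hypothesis for unbounded clause width, no algorithm finds a mask that reproduces a given trajectory in time $(3-\varepsilon)^d\,\mathrm{poly}$. This holds for *every* efficiently generated family of non-degenerate networks, a condition met by generic weights when there are at least $d$ inputs. Unconditionally, for every non-degenerate two-action network and every epoch budget, there is a reproducible six-step trajectory on which DIDEC's plain gradient update succeeds with probability at most $10\cdot 3^{-d}$, whatever the learning rate. Low-dimensional observations do permit savings. With $o(d/\log d)$ inputs and polynomially many steps, we give a randomized $(9/4+o(1))^d$-time algorithm, and a $(2+o(1))^d$-time algorithm for polynomially bounded integer weights.

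## 1 INTRODUCTION

A policy trained on one task may contain behaviors that help with another. Alikhasi & Lelis (2024) proposed Dec-Options, which recovers such behaviors by listing all sub-functions of a ReLU network. A network with $d$ hidden neurons has $3^d$ of them, so the method is confined to very small networks.

DIDEC (Anonymous, n.d.) identifies sub-functions with three-valued masks and trains a mask to imitate a trajectory. Its running time has no $3^d$ term. However, that time bound counts a fixed number of gradient steps and comes with no guarantee of finding a good mask. This leaves open whether a reliable search can avoid the cost of enumeration.

There is reason to hope that it can. On a single observation a masked neuron has only two possible outputs, so $2^d$ forward passes determine how all $3^d$ masks behave there. One might also expect hardness to require carefully designed weights, which training would not produce.

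In this paper, we show that neither consideration helps in the worst case. Fix any efficiently generated family of non-degenerate one-hidden-layer networks. A search for that family that runs in time $3^{sd}$ yields an algorithm for CNF-SAT on $N$ variables that runs in time about $2^{sN}$ (Theorem 1). The formula is encoded entirely in the trajectory. The proof treats a masked neuron as a channel with two receivers, the positive and the negative pre-activations, and codes for this channel at its full rate of $\log_2 3$ bits.

We also give an unconditional example on which DIDEC's update is within a factor of ten of a single random guess (Theorem 2). Finally, we show that some condition on the input dimension is necessary: with few inputs, the base falls to $9/4$, or to $2$ for small integer weights (Theorem 3).

## 2 PROBLEM FORMULATION

The actions are $0,\dots,p$, where $p\ge1$ is a constant. We measure logits relative to action $0$, so $y_0=0$. A policy with $n$ inputs and $d$ hidden neurons computes the other logits as
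$$y(o)=c+\sum_{i=1}^d v_i\,\phi_i(w_i\cdot o+b_i)\in\mathbb Q^p .$$
A **mask** makes each neuron *inactive* ($\phi_i(x)=0$), *active* ($\phi_i(x)=x$), or *free* ($\phi_i(x)=\max(0,x)$).

A **trajectory** is a sequence of $z$ observation-action pairs, called steps. A mask **reproduces** it if, at each step, the recorded action has the strictly largest logit. The **loss** is the cross-entropy summed over the steps. A mask that does not reproduce the trajectory has loss at least $\ln 2$.

**Definition 1 (Mask Search).** *Given a policy and a trajectory, find a reproducing mask if one exists.*

**Definition 2 (Non-degenerate policy).** *A policy is non-degenerate if (i) $w_1,\dots,w_d$ are linearly independent, (ii) the first coordinate $u_i$ of each $v_i$ is nonzero, and (iii) any $p$ of the last $p+1$ vectors $v_i$ are linearly independent.*

For $n\ge d>p$, these conditions exclude only a proper algebraic set of weights. By (i), every rational vector of pre-activations is produced by some observation, which can be computed in polynomial time.

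Weights and observations are rational, and "poly" denotes a polynomial in the bit length of the input. Algorithms may be randomized, and a search must succeed with probability at least $1/2$. We write $\log$ for $\log_2$.

The **CNF-SAT hypothesis** (Cygan et al., 2016) states that for no $\varepsilon>0$ can formulas with $N$ variables and $m$ clauses of arbitrary width be decided in time $2^{(1-\varepsilon)N}m^{O(1)}$. We use its randomized version. It is weaker than the Strong Exponential Time Hypothesis (SETH), which concerns fixed width. The subexponential algorithms reported in late 2026 refute SETH (see Kundu et al., 2026) but leave the CNF-SAT hypothesis open (MIT Hardness Group et al., 2026). We state our conditional bounds as reductions, which hold whatever the status of the hypothesis.

## 3 MASKS AS PAIRS OF GATES

A masked neuron multiplies a positive pre-activation by a bit $g^+$ and a negative one by a bit $g^-$. We call these bits its **gates**.

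| State | $g^+$ | $g^-$ |
|---|---|---|
| inactive | 0 | 0 |
| free | 1 | 0 |
| active | 1 | 1 |

A mask is therefore a pair of nested sets $G^-\subseteq G^+$, where $G^\sigma=\{i:g_i^\sigma=1\}$. We call $\sigma\in\{+,-\}$ a **side**. Each step depends on at most one gate of each neuron.

### 3.1 MOTIVATING EXAMPLE

We want to store two independent messages in a mask, one readable from each side. With two neurons, the obvious scheme assigns one neuron to each side and stores four combinations. A better scheme lets $G^+$ be any of $\{1\},\{2\},\{1,2\}$, and stores one further bit in whether $G^-$ is empty. This gives six combinations. Larger blocks approach the limit of three combinations per neuron.

### 3.2 CODING AT FULL RATE

**Lemma 1.** *For every $\eta>0$ there are integers $k=3r$ and $\ell$ with $k\log3\le(1+\eta)2\ell$ such that the following holds. The $2r$-subsets and the $r$-subsets of $[k]$ have labelings $\chi^+$ and $\chi^-$ by $\{0,1\}^\ell$ for which every pair of labels equals $(\chi^+(G^+),\chi^-(G^-))$ for some $G^-\subset G^+$.*

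The table above is the Blackwell broadcast channel, and Lemma 1 is a zero-error form of its coding theorem (Gelfand, 1977). Appendix A gives a proof.

## 4 MASK SEARCH IS AS HARD AS CNF-SAT

**Theorem 1.** *Let $(\pi_d)_{d>p}$ be any sequence of non-degenerate policies such that $\pi_d$ has $d$ neurons and can be generated in time polynomial in $d$. Let $0<s\le1$. Suppose Mask Search for these policies can be solved in time $3^{sd}\,\mathrm{poly}$, even if only on trajectories for which some mask has loss at most $2^{-d}$. Then, for every $\varepsilon>0$, CNF-SAT can be solved in randomized time $2^{(s+\varepsilon)N}m^{O(1)}$.*

Under the CNF-SAT hypothesis, the base $3$ of Dec-Options is thus optimal for each such sequence. It remains optimal for approximating the least loss within a factor $2^{d-1}$, since a loss of $1/2$ is below $\ln2$. This covers every optimizer, gradient estimator, and restart rule.

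### 4.1 FORMULAS TO GATE SYSTEMS

A **gate system** has a set of sites divided into blocks of size $k=3r$, together with a list of **exclusions**. An exclusion is a list of triples $(j,\sigma,F)$ *with distinct blocks $j$*. Here $F$ is a subset of block $j$, of size $2r$ if $\sigma=+$ and of size $r$ otherwise. A solution chooses sets $G_j^-\subset G_j^+$ of sizes $r$ and $2r$ in each block, so that every exclusion contains a triple with $G_j^\sigma\ne F$.

The obstacle is that a clause may need both sides of one block, which an exclusion cannot read. We recover the hidden side from parity checks, using the following standard fact (Appendix B).

**Lemma 2.** *For every integer $w\ge2$ there is $\delta>0$ such that the following holds whenever $w$ divides $t$. Draw three independent uniform partitions of $[t]$ into groups of size $w$. With probability at least $2/3$, every nonempty set of at most $\delta t$ indices meets some group in exactly one index.*

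**Lemma 3.** *For every $\eta\in(0,1)$ there are $k$ and $\gamma>0$ such that the following holds for large $N$. Given a formula with $N$ variables and $m\le2^{\gamma N}$ clauses, one can list, with probability at least $2/3$, at most $2^{\eta N}$ gate systems such that the formula is satisfiable if and only if one of them has a solution. Each system has polynomial size and at most $(1+4\eta)N/\log3$ sites. The time is $2^{\eta N}\,\mathrm{poly}$.*

*Proof.* We first shorten the clauses, following Schuler (2005). Let $K=\lceil\log(m+1)/\eta\rceil$. While some clause has more than $K$ literals, take the first such clause and branch: either keep only its first $K$ literals, or set those literals to false and simplify. The second branch fixes $K$ variables, so it occurs at most $N/K$ times on a path. A leaf is determined by the sequence of clauses at which it occurs. There are therefore at most $(m+1)^{N/K}\le2^{\eta N}$ leaves. Each has at most $m$ clauses, all of width at most $K$, and the formula is satisfiable if and only if some leaf is. We discard leaves with an empty clause.

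Take $k,\ell,\chi^\pm$ from Lemma 1, and let $w=\lceil3/\eta\rceil$. Let $t$ be the least multiple of $w$ that is at least $N/(2\ell)$. Pad the variables and split them into symbols $X_j^+,X_j^-\in\{0,1\}^\ell$ for $j\in[t]$. Block $j$ represents these by $X_j^\sigma=\chi^\sigma(G_j^\sigma)$.

Draw the partitions of Lemma 2 and assume its conclusion. For each group $\Gamma$, add a block whose positive side represents a symbol $Y_\Gamma$, and impose the check
$$Y_\Gamma=\bigoplus_{j\in\Gamma}X_j^+ .$$
The number of sites is $kt(1+3/w)\le(1+\eta)^2N/\log3+O(1)$, which is within the stated bound. Choosing $\gamma=\eta\delta/(4\ell)$ ensures $K\le\delta t$ for large $N$.

Consider a clause, and let $J$ be the set of indices $j$ for which it mentions a variable of $X_j^-$. Then $|J|\le K$. If $J$ is nonempty, some group meets it in a single index $j$. The check of that group expresses $X_j^+$ through $Y_\Gamma$ and symbols $X_i^+$ with $i\notin J$. Repeating the argument with $J\setminus\{j\}$ eliminates every $X_j^+$ with $j\in J$, using at most $K$ checks. Given the checks, the clause is thus equivalent to a condition on at most $(w+1)K$ symbols, all in distinct blocks.

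A condition on $h$ symbols in distinct blocks is equivalent to at most $2^{kh}$ exclusions, one for each tuple of sets whose labels violate it. Each clause needs $2^{O(K)}=(m+1)^{O(1)}$ exclusions, and each check needs $O(1)$. A solution of the resulting system decodes to a satisfying assignment. Conversely, Lemma 1 represents any satisfying assignment together with its check symbols. □

### 4.2 GATE SYSTEMS TO TRAJECTORIES

We do not control the weights, and every neuron that we use can itself be masked. The next lemma handles both difficulties.

**Lemma 4.** *Given a non-degenerate policy and a gate system with at most $d-2k-p-1$ sites, one can compute in polynomial time a trajectory with two properties. If the system has a solution, some mask has loss at most $2^{-d}$. Every reproducing mask yields a solution.*

*Proof.* We describe observations by their pre-activations, and we let $\Lambda>0$ be a scale to be fixed at the end.

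*Helpers.* Call the last $p+1$ neurons helpers. By (iii), there is a relation $\sum_h\lambda_hv_h=0$ among them with every $\lambda_h\ne0$, and no nonempty proper part of this sum vanishes. Helper $h$ will only receive pre-activations with the sign of $\lambda_h$. Call it *open* if its gate on that side is $1$.

For any $\xi\in\mathbb Q^p$, solve $c+\sum_hx_hv_h=\xi$ and give helper $h$ the pre-activation $x_h+M\lambda_h$. For large $M$ the signs are correct. If all helpers are open, then they and the bias $c$ together contribute exactly $\xi$. We call $\xi$ the *offset* of the step.

For each action $a$, add a step with action $a$, zero pre-activations outside the helpers, and an offset in which $a$ leads by $\Lambda$. These steps force all helpers to be open. If none is open, the steps have identical logits and different actions, so one fails. If the open helpers form a nonempty proper subset $O$, the logits are
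$$M\sum_{h\in O}\lambda_hv_h+(\text{terms independent of }M).$$
The coefficient of $M$ is a nonzero vector. After we include the entry $0$ for action $0$, some action $a$ has a non-maximal entry, and its step fails for large $M$. There are only constantly many sets $O$, so an $M$ of polynomial bit length suffices.

*Inequalities.* Assign the sites to distinct non-helpers so that all $u_i$ in block $j$ have the same sign $\epsilon_j$. This wastes fewer than $2k$ neurons. Unused neurons always receive pre-activation zero.

For a subset $S$ of block $j$, give each $i\in S$ the pre-activation $\sigma\Lambda/|u_i|$ and give the rest of the block zero. The block then adds $\sigma\epsilon_j\Lambda|G_j^\sigma\cap S|$ to $y_1$. Choosing one side and one subset in each block adds $\Lambda Q$, where
$$Q=\sum_j\sigma_j\epsilon_j\,|G_j^{\sigma_j}\cap S_j| .$$
To require $Q\ge\theta$ for an integer $\theta$, use action $1$ and first offset coordinate $\Lambda(\frac12-\theta)$. To require $Q\le\theta$, use action $0$ and first offset coordinate $-\Lambda(\theta+\frac12)$. Make the other coordinates so negative that $y_a\le-\Lambda$ for all $a\ge2$ and all masks with open helpers. Such a mask reproduces the step exactly when the inequality holds, and the margin is then at least $\Lambda/2$.

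*Constraints.* Four inequalities per block enforce $|G_j^+|=2r$ and $|G_j^-|=r$. Given these sizes, an exclusion says that $\sum|G_j^\sigma\setminus F|\ge1$, where the sum is over its triples. If $\sigma\epsilon_j=1$, take $S_j$ to be the complement of $F$ in its block. If $\sigma\epsilon_j=-1$, take $S_j=F$ and use $|G_j^\sigma\setminus F|=|F|-|G_j^\sigma\cap F|$. The blocks are distinct, so the exclusion becomes one inequality $Q\ge\theta$.

Every reproducing mask now gives a solution. Conversely, a solution with active helpers has loss at most $zp\,e^{-\Lambda/2}$. This is at most $2^{-d}$ for $\Lambda=2(d+\lceil\ln(zp)\rceil)$. □

*Proof of Theorem 1.* We may assume $\varepsilon<1$. Take $\eta=\varepsilon/6$. If $m>2^{\gamma N}$, exhaustive search already takes time $m^{O(1)}$. Otherwise, apply Lemma 3, and then apply Lemma 4 to $\pi_d$ with $d=(1+4\eta)N/\log3+O(1)$. Run the assumed algorithm on each trajectory, stop it at its time bound, and accept if it returns a reproducing mask. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/3$, which repetition amplifies. The total time is $2^{\eta N+s(1+4\eta)N}\,\mathrm{poly}$. □

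### 4.3 BINARY OBSERVATIONS AND INPUT MASKS

Theorem 1 uses rational observations. If we may choose the network, binary ones suffice. The same reduction also covers DIDEC's input masks, which set each binary input to *always 0*, *read*, or *always 1*.

**Corollary 1.** *The conclusion of Theorem 1 also follows from either of the following algorithms for two-action, one-hidden-layer policies with binary observations:*

*(a) an algorithm for Mask Search with $n=O(d)$ that runs in time $3^{sd}\,\mathrm{poly}$;*

*(b) an algorithm that finds a reproducing input mask, with neurons unmasked, in time $3^{sn}\,\mathrm{poly}$.*

*Proof.* (a) Use no biases. Each non-helper receives the difference of two private inputs and has outgoing weight $1$. The two helpers have outgoing weights $\frac12$ and $-\frac12$, and each receives the sum of $2d+3$ private inputs. Helper pre-activations $(2,1)$ with action $1$ and $(1,2)$ with action $0$ force both to be open. With $\Lambda=1$, the other steps of Lemma 4 need only non-helper pre-activations in $\{-1,0,1\}$ and half-integer offsets of magnitude at most $d+\frac32$. Binary observations supply all of these.

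(b) A masked input delivers $g^+$ when it observes $1$ and $g^-$ when it observes $0$, with the same three gate pairs as before. Write the size conditions and exclusions as $T$ inequalities $L_i\le0$. Each $L_i$ is an integer affine function of at most one gate per site.

Use a vector $x$ with one input per site, and an address vector $e$ with $\lceil\log T\rceil+2$ inputs. Give the inequalities distinct addresses $e^{(i)}$ of Hamming weight at least two. Hamming distance to a fixed string is affine on the cube, so
$$y_1=\tfrac12-\mathrm{ReLU}\big(1-\mathrm{dist}(e,0)\big)-\sum_i\mathrm{ReLU}\big(L_i(x)-M\,\mathrm{dist}(e,e^{(i)})\big)$$
has one hidden layer. Here $M$ bounds every $|L_i|$ on the cube.

Assign action $0$ to the all-zero observation, and action $1$ to each observation obtained from it by flipping one address bit. These steps are reproduced exactly when every address input is read. For each $i$, add a step with action $1$, address $e^{(i)}$, and an $x$ that exposes the gates occurring in $L_i$. This step is then reproduced exactly when $L_i\le0$. The address inputs increase $3^{sn}$ only by a factor polynomial in $T$. □

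### 4.4 WHAT THE LOWER BOUND REQUIRES

Discard one of the three states of each neuron at random. A given mask survives with probability $(2/3)^d$, and what remains is a 0-1 integer program with $d$ variables and $zp$ constraints. A $(2-\varepsilon)^d$ algorithm for such programs would therefore solve Mask Search in time $(3-\frac32\varepsilon)^d\,\mathrm{poly}$.

Impagliazzo et al. (2014) give such an algorithm when the number of constraints is at most $Cd$, with $\varepsilon$ depending on $C$. A lower bound with base $3$ against all algorithms must therefore use trajectories of superlinear length. Against DIDEC's own update, six steps are enough.

## 5 DIDEC'S SUCCESS PROBABILITY

DIDEC keeps scores $\Theta_i\in\mathbb R^3$ for each neuron and uses the state with the highest score. Let $P_i=\mathrm{Softmax}(\Theta_i)$, and let $\gamma_{ij}$ be the derivative of the loss with respect to the $j$-th one-hot entry of neuron $i$ at the current mask. With learning rate $\alpha$, one epoch of the straight-through update (Anonymous, n.d., Algorithms 1 and 3) is
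$$\Theta_{ij}\leftarrow\Theta_{ij}-\alpha P_{ij}\Big(\gamma_{ij}-\sum_lP_{il}\gamma_{il}\Big).\tag{1}$$

**Theorem 2.** *Fix a non-degenerate two-action policy with $d\ge3$ neurons, a number of epochs $E$, and an atomless distribution from which the initial scores are drawn independently. There is a six-step trajectory for which some mask has loss at most $2^{-d}$ and the following holds with probability at least $1-10\cdot3^{-d}$. For every $\alpha>0$, no mask visited in $E$ epochs of (1) reproduces the trajectory.*

The initial mask is uniform, so it already succeeds with probability at least $3^{-d}$. The bound is therefore tight up to a factor of ten.

*Proof.* We choose integers $B$, $\Lambda$, and $M$, in this order. Constants in $O(\cdot)$ may depend on everything except $M$ and $\alpha$.

*The trajectory.* Reserve two helpers. Use the first only on the side where its contribution to $y_1$ is positive, and the second only on the side where it is negative. Let $x_1,x_2$ be their gates on those sides, and call a helper open if this gate is $1$.

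Fix any target states for the other $d-2$ neurons. For each side $\sigma$, split these neurons according to whether the target maximizes or minimizes $\sigma\,\mathrm{sgn}(u_i)g_i^\sigma$, and sum this quantity over each part. This gives four sums $Q_1,\dots,Q_4$, with target values $Q_t^*$. Put $\epsilon_t=1$ for a maximized sum and $\epsilon_t=-1$ for a minimized one. Also put $Q_5=Q_6=Q_5^*=Q_6^*=0$, $\epsilon_5=1$, and $\epsilon_6=-1$.

Step $t$ has action $1$ if $\epsilon_t=1$ and action $0$ otherwise. For large $M$, we can choose its observation so that its logit is
$$y^{(t)}=c+\Lambda Q_t+(MB^t+\kappa_t)x_1-MB^tx_2,\qquad\kappa_t=-c-\Lambda Q_t^*+\epsilon_t\Lambda/2 .$$
If exactly one helper is open, all six logits have the same sign. If neither is open, steps 5 and 6 have the same logit. If both are open, $y^{(t)}=\Lambda(Q_t-Q_t^*+\epsilon_t/2)$. The reproducing masks are therefore exactly those with open helpers and all target states. Their loss is at most $6e^{-\Lambda/2}$, which is at most $2^{-d}$ for large $\Lambda$.

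*The gradient.* Let $\rho_t$ be the probability of the wrong action at step $t$, and let $\rho=1/(1+e^{|c|})$. For $\Lambda\ge2|c|$ and large $M$, every mask has $y^{(t)}=c$ or $|y^{(t)}|\ge\Lambda/2$. Thus $\rho_t\ge\rho$ or $\rho_t\le e^{-\Lambda/2}$.

Take $B\ge7/\rho$ and $5B^6e^{-\Lambda/2}\le1$, and put $D=\sum_t\epsilon_t\rho_tB^t$. At a non-reproducing mask some $\rho_t\ge\frac12\ge\rho$. The largest $t$ with $\rho_t\ge\rho$ gives
$$|D|\ge\rho B^t-5B^{t-1}-1\ge1 .$$
The derivatives of the loss with respect to $x_1$ and $x_2$ are $-MD+O(1)$ and $MD$. At a non-reproducing mask, one helper therefore has derivative $\zeta\ge M/2$. At every mask, the helper derivatives are $O(M)$ and the derivatives $\gamma_{ij}$ of the other neurons are $O(1)$.

*The initialization.* Choose $\nu>0$ so that, with probability at least $1-3^{-d}$, all initial $P_{ij}$ are at least $\nu$ and the three scores of each neuron are at least $\nu$ apart. With probability $1-9\cdot3^{-d}$, some non-helper starts outside its target state. Assume both events.

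*Small rates.* If $\alpha\le M^{-1/2}$, each non-helper score moves by $O(M^{-1/2})<\nu/2$ over all $E$ epochs. The incorrect neuron never changes state.

*Large rates.* Otherwise, put $R=\alpha M>\sqrt M$, and consider a helper with $\zeta\ge M/2$ in the first epoch. Its $\gamma_{ij}$ equals $\zeta$ on its open states and $0$ on its closed states. Let $P$ be the total Softmax probability of its open states. Update (1) lowers each open score by $\alpha\zeta P_{ij}(1-P)$ and raises each closed score by $\alpha\zeta P_{ij}P$. In the first epoch, both amounts are at least $R\nu^2/2$. Every closed score then leads every open score by at least $R\nu^2-\ln(1/\nu)$.

While this lead is at least $R\nu^2/2$, we have $P\le2e^{-R\nu^2/2}$, so each score of the helper moves by $O(Re^{-R\nu^2/2})$ per epoch. Choose $M$ so large that, for all $R>\sqrt M$, this movement is below $1/E$ and $R\nu^2/2\ge\ln(1/\nu)+2$. By induction the lead persists, and the helper stays closed. □

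This example exploits a gap in scale between neurons. We do not claim that it defeats adaptive optimizers, which are covered by the conditional Theorem 1.

## 6 FASTER SEARCH WITH LOW-DIMENSIONAL OBSERVATIONS

Together, the active neurons contribute a single affine function of the observation. When $n$ is small, this function has few coefficients, and a search can take advantage of that.

**Theorem 3.** *For one-hidden-layer policies with $d\ge2$:*

*(a) Mask Search can be solved in randomized time $(9/4)^d(d+z)^{O(n)}\,\mathrm{poly}$.*

*(b) If all weights and biases are integers of magnitude at most $W$, it can be solved in time $2^d(dW)^{O(n)}\,\mathrm{poly}$.*

*(c) If $2^d$ in (b) can be replaced by $2^{sd}$, where $0<s\le1$, then for every $\varepsilon>0$, CNF-SAT with polynomially many clauses can be solved in time $O(2^{(s+\varepsilon)N})$.*

Part (a) uses an algorithmic form of a fact of Varchenko & Gelfand (1987), proved in Appendix C.

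**Lemma 5.** *Let $h_1,\dots,h_Z$ be indicators of strict rational linear inequalities on $\mathbb R^D$. In time $(Z+2)^{O(D)}\,\mathrm{poly}$, one can write $\prod_th_t$ as an integer combination of products of at most $D$ of the $h_t$.*

*Proof of Theorem 3.* Let $R$ and $I$ be the disjoint sets of free and active neurons. Let $\psi(I)\in\mathbb Q^D$, where $D=(n+1)p$, list the coefficients of the map $o\mapsto\sum_{i\in I}v_i(w_i\cdot o+b_i)$. The mask reproduces the trajectory exactly when
$$\omega_t\cdot\psi(I)>\theta_t(R)\qquad(t=1,\dots,zp),\tag{2}$$
for easily computed thresholds $\theta_t(R)$ and vectors $\omega_t$. The vectors do not depend on the mask.

(a) Try all sizes $a=|R|$ and $b=|I|$. Write $d-a-b=j+j'$ with $j\le j'\le j+1$. For a set $S$ of $a+j$ neurons, we test all pairs of these sizes with $R\subseteq S$ and $I\cap S=\emptyset$ together.

For each set $J$ of at most $D$ inequalities, store the points $(\omega_t\cdot\psi(I))_{t\in J}$ in a range tree (Bentley, 1980). There are at most $2^d$ points, so construction costs $d^{O(D)}\,\mathrm{poly}$ per point, and counting the points in an orthant costs the same. For each $R$, Lemma 5 expresses the number of sets $I$ that satisfy (2) through such counts. When this number is positive, we scan for a witness and stop. Up to a factor $(d+z)^{O(n)}\,\mathrm{poly}$, the cost for $S$ is $\binom{a+j}{a}+\binom{b+j'}{b}$.

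We choose $S$ as in the covering of Chistikov et al. (2017). A uniform $S$ separates a given pair $(R,I)$ with probability
$$P=\binom{j+j'}{j}\Big/\binom d{a+j}\ \ge\ \frac{2^{j+j'}}{(d+1)\binom d{a+j}},$$
so $\lceil1/P\rceil$ draws suffice. The multinomial expansion of $(1+\frac14+1)^d$ bounds the two resulting costs:
$$\binom d{a+j}\binom{a+j}a2^{-j-j'}\le\frac{d!\,4^{-j}}{a!\,j!\,(b+j')!}\le(9/4)^d,$$
$$\binom d{a+j}\binom{b+j'}b2^{-j-j'}\le\frac{2\,d!\,4^{-j'}}{(a+j)!\,j'!\,b!}\le2(9/4)^d .$$

(b) Enumerate $R$. Process the remaining neurons one at a time, keeping one witness $I$ for each reachable value of $\psi(I)$. There are at most $(2dW^2+1)^D$ values. Test (2) on each.

(c) Fix $\eta>0$ and shorten the clauses as in Lemma 3, so that $K=O(\log N)$. We pass through Hitting Set, as do Cygan et al. (2016). Choose an even $k$ and an integer $\ell\ge k/(1+\eta)$ with $2^\ell\le\binom k{k/2}$. Represent each $\ell$ variables by a block of $k$ neurons, using a surjective labeling of the $k/2$-subsets by $\{0,1\}^\ell$. Then $d\le(1+\eta)N+O(1)$.

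Require that $|G^+|\le d/2$ and that $G^+$ meet every $(k/2+1)$-subset of every block. This forces exactly $k/2$ elements per block. For each clause and each tuple of subsets of its blocks that falsifies it, require $G^+$ to meet the union of their complements within those blocks. These conditions express the shortened formula. They involve polynomially many sets, each of size at most $kK$.

Give neuron $i$ the incoming weights $(1,i,\dots,i^{2kK})$, zero bias, and outgoing weight $1$, and put $c=-1$. An observation is now the coefficient vector of a polynomial $f$, and neuron $i$ receives $f(i)$. The constant polynomial $2/(d+1)$ with action $0$ enforces $|G^+|\le d/2$. For a set $S$ that must be met, use action $1$ and
$$f(x)=2-2\prod_{i\in S}(x-i)^2 .$$
This polynomial equals $2$ on $S$ and is nonpositive at all other integers. Hence $y_1\le2|G^+\cap S|-1$, with equality when no neuron is active. A reproducing mask thus exists exactly when the shortened formula is satisfiable.

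Since $n=O(\log N)$ and $W=d^{O(\log N)}$, the factor $(dW)^{O(n)}$ is $2^{o(N)}$. The total time is $2^{(\eta+s(1+\eta)+o(1))N}$, and we take $\eta=\varepsilon/3$. □

## 7 RELATED WORK

**Neural Decomposition** The enumerative search is due to Alikhasi & Lelis (2024), and the mask formulation to Anonymous (n.d.). The latter proves NP-hardness for a later stage, which selects a subset of options that have already been extracted. We know of no earlier bound on the exponential base of the extraction problem.

**Hardness for Neural Networks** Lower bounds are known for training ReLU networks (Froese et al., 2022) and for selecting the inputs that explain a decision (Wäldchen et al., 2021). There the weights are either optimized or designed by the reduction, whereas Theorems 1 and 2 take them as given. Silva & White (2024) exhibit failures of gradient methods on discrete objectives. Theorem 2 determines, up to a constant factor, the worst-case success probability of one such method on every non-degenerate two-action policy.

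**Exact Exponential Algorithms** Packing Boolean variables into blocks over a larger alphabet is a standard route to tight bases (Lokshtanov et al., 2018; Lampis, 2020). Those reductions rest on SETH, and their constraints may inspect the whole state of a block. Ours must handle unbounded width while reading one gate per neuron, with coefficient signs fixed by the network. The constant $9/4$ and its covering are due to Chistikov et al. (2017), and Impagliazzo et al. (2014) used dominance queries for integer programs. Theorem 3(a) combines these through Lemma 5.

**Coding Theory** Lemma 1 uses the random binning of broadcast coding (Marton, 1979; El Gamal & van der Meulen, 1981). Lemma 2 uses the parity-check ensemble of Gallager (1962). Reading an unavailable symbol through other symbols is the idea behind batch codes (Ishai et al., 2004). Our contribution is to use these tools to make a mask carry a formula at full rate.

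## 8 CONCLUSIONS

Under the CNF-SAT hypothesis, no reliable mask search improves on the base $3$ for any efficiently generated family of non-degenerate one-hidden-layer policies. Without any hypothesis, DIDEC's plain update can require $\Omega(3^d)$ restarts on a six-step trajectory. These bounds concern worst-case trajectories and are consistent with DIDEC's empirical success. They show that a guarantee for such policies must use some property of the trajectories, since generic weights are not enough.

For trajectories of polynomial length, $o(d/\log d)$ inputs reduce the base to at most $9/4$. We leave open the range between this dimension and $n=d$, and whether the base $2$ can be reached in low dimension with unrestricted weights.

## REFERENCES

M. Alikhasi and L. Lelis. Unveiling options with neural network decomposition. *ICLR*, 2024.

Anonymous. Option discovery via differentiable neural decomposition. Manuscript under review, n.d.

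J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 1980.

D. Chistikov, S. Iván, A. Lubiw, and J. Shallit. Fractional coverings, greedy coverings, and rectifier networks. *STACS*, 2017.

M. Cygan et al. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 2016.

A. El Gamal and E. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 1981.

V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.

R. Gallager. Low-density parity-check codes. *IRE Transactions on Information Theory*, 1962.

S. I. Gelfand. Capacity of one broadcast channel. *Problems of Information Transmission*, 1977.

R. Impagliazzo, S. Lovett, R. Paturi, and S. Schneider. 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512, 2014.

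Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. *STOC*, 2004.

S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.

M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

M. Lampis. Finer tight bounds for coloring on clique-width. *SIAM Journal on Discrete Mathematics*, 2020.

D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 2018.

K. Marton. A coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 1979.

MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 2005.

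H. Silva and M. White. What to do when your discrete optimization is the size of a neural network? arXiv:2402.10339, 2024.

A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 1987.

S. Wäldchen, J. Macdonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *JAIR*, 2021.

## A PROOF OF LEMMA 1

Consider the bipartite inclusion graph between the $r$-subsets and the $2r$-subsets of $[k]$. It has $H=k!/(r!)^3\ge3^k/(k+1)^2$ edges, and every degree is $\binom{2r}r\le4^r$.

Let $q=2^\ell$ be the largest power of two with $q^2\le H/(12k)$. Then $2\ell=k\log3-O(\log k)$, which gives the required rate for large $r$. Since $\sqrt{27}>4$, we also have $q\ge4^r$ for large $r$.

Label the vertices independently and uniformly. For a fixed pair of labels, the expected number of edges that carry it is $\mu=H/q^2\ge12k$. Janson's inequality (Janson, 1990) bounds the probability that there is no such edge by $\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ sums, over ordered pairs of equal or adjacent edges, the probability that both carry the labels. We have
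$$\bar\Delta\le\mu+2H\cdot4^r/q^3\le3\mu .$$
The probability is therefore at most $e^{-2k}$. There are $q^2\le3^k<e^{2k}$ pairs of labels, so some labeling realizes all of them. □

## B PROOF OF LEMMA 2

Fix a set of $h\le t/(8w)$ indices, and reveal their positions in one partition one at a time. If no group receives exactly one index, at least $h/2$ indices land in groups that are already occupied. Each does so with conditional probability at most $hw/(t-h)\le2hw/t$. The event therefore has probability at most $2^h(2hw/t)^{h/2}=(8wh/t)^{h/2}$.

The probability that this happens in all three partitions, for some set of size $h$, is at most
$$(et/h)^h(8wh/t)^{3h/2}=\big(e(8w)^{3/2}\sqrt{h/t}\,\big)^h .$$
For small enough $\delta$, this is at most $4^{-h}$ whenever $h\le\delta t$. Summing over $h\ge1$ gives at most $1/3$. □

## C PROOF OF LEMMA 5

Write $h_t(x)=\mathbf 1[\omega_t\cdot x>\theta_t]$. For any $D+1$ indices, find $\lambda\ne0$ with $\sum\lambda_t\omega_t=0$. The sum $\sum\lambda_t(\omega_t\cdot x-\theta_t)$ is then a constant $\kappa$. After possibly negating $\lambda$, either $\kappa<0$, or $\kappa=0$ and some $\lambda_t>0$.

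Suppose some $x$ had $h_t(x)=1$ exactly for those of the $D+1$ indices with $\lambda_t>0$. Every term of the sum would be nonnegative, and the terms with $\lambda_t>0$ would be positive. This contradicts both cases. Hence, over these indices,
$$\prod_{\lambda_t>0}h_t\prod_{\lambda_t\le0}(1-h_t)=0 .$$
Expanding this identity expresses the product of all $D+1$ indicators through at most $2^{D+1}$ shorter products, with coefficients $\pm1$.

Now multiply in $h_1,\dots,h_Z$ one at a time, rewrite each product of length $D+1$, and collect terms. At most $(Z+1)^D$ terms remain after each round. The sum of the absolute coefficients grows by a factor of at most $2^{D+1}$ per round, so all coefficients have $O(DZ)$ bits. □
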